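# The Limits of Index and Open-Loop Policies for Anomaly Localization with Multiple Probes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the anomaly localization problem of Cohen, Zhao and Swami, in which $K$ components undergo uninterrupted sequential tests and each abnormal component accrues cost until its test ends. With one probe and given tests, an index determines the best testing order and feedback does not help. The case of $M\ge2$ probes was left open. We show that both properties then fail, and we quantify the loss against the best closed-loop rule that uses the same tests. The loss is governed by a bound $r$ on the asymmetry of the tests, roughly the time to clear a normal component divided by the time to confirm an abnormal one. Every index rule loses a factor $\sqrt r/2$ on some instance, and the known indices never lose more than $1+\sqrt r/2$. We construct an open-loop order that loses only $O(r^{1/3})$, uniformly in $K$ and $M$. For each fixed $M$ this rate is optimal: on some instances with $M+2$ components, every open-loop order loses $\frac15(r/M)^{1/3}$. These instances have simple hypotheses under the independent model and one composite hypothesis under the exclusive model. Under the independent model with simple hypotheses, the bounds extend to arbitrary admissible tests as the error probabilities vanish at comparable exponential rates.

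**Index Terms:** Anomaly localization, sequential hypothesis testing, index policy, adaptivity gap, stochastic scheduling.

## I. Introduction

Suppose that $M$ probes are available to examine $K$ components. Component $k$ is abnormal with prior probability $\pi_k$, in which case it costs $c_k$ per unit time until its state is declared. Its test takes a random number $N_k$ of samples and holds a probe until it ends. The task is to decide which component each free probe takes next.

For $M=1$, Cohen, Zhao and Swami [1] showed that the best selection rule is open-loop and is given by an index. The index is $\pi_kc_k/\mathbf E(N_k)$ when the states are independent (the $\pi cN$-rule), and $\pi_kc_k/\mathbf E(N_k|H_0)$ when exactly one component is abnormal (the $\pi cN_0$-rule). They proposed the same indices for $M\ge2$, found the first nearly optimal in a two-probe simulation, and left optimality open. We ask how much can be gained by a better index, by a better predetermined order, and by feedback.

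### A. Main Results

We compare each rule with the best closed-loop rule using the same tests, over instances of asymmetry at most $r$ (defined in Section II). For every $M\ge2$ and $r>6$, the worst-case cost ratios satisfy the following bounds.

| Class of rules | Lower bound for every rule in the class | Upper bound for one rule in the class |
|---|---|---|
| Index rules | $\sqrt r/2$ | $1+\sqrt r/2$ |
| Open-loop orders | $\frac15(r/M)^{1/3}$ | $(36r)^{1/3}+4$ |

All four bounds hold under both anomaly models. Under the exclusive model, the open-loop lower bound uses one composite hypothesis.

The first row answers the question of [1] in the negative. It also shows that no other index improves on the worst-case ratio of the indices of [1] by more than an additive 1.

The second row is the main result. For each fixed $M\ge2$, the largest factor that feedback can save is $\Theta(r^{1/3})$. In particular, this factor is unbounded with just two probes and four components. The order attaining the upper bound truncates testing times at thresholds that depend on the other components, which an index cannot do.

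### B. Applications

Asymmetry arises when misses are constrained more tightly than false alarms. The first intrusion detection example of [1], for instance, allows miss probability $10^{-6}$ and false-alarm probability $10^{-2}$. It also arises when an anomaly is conspicuous. If an attack multiplies the variance of Gaussian observations by $s$, the ratio of the two Kullback–Leibler (KL) divergences grows like $s/\log s$.

### C. Related Work

Cohen and Zhao [2] allow tests to be interrupted. Their closed-loop index is asymptotically optimal for one probe, and for several probes when all costs are equal. Multi-probe detection is also studied in [3], [4], with objectives based on the overall detection delay.

Our problem is close to minimizing expected weighted completion time on parallel machines. There, the index rule is known as WSEPT, and guarantees are stated in terms of a bound $\Delta$ on the squared coefficients of variation. Kawaguchi and Kyan [5] found its exact ratio for deterministic times. Möhring, Schulz and Uetz [6] and Jäger and Skutella [7] proved bounds linear in $\Delta$. The latter also study $\alpha$-points, which correspond to deterministic tests with $r=1/\alpha$, and obtain the exact ratio for $1\le r\le2$.

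Recently, von Aspern, Schulz and Vairo [8] proved an $O(\sqrt\Delta)$ bound for WSEPT, matching an example of Cheung et al. [9]. Our upper bound for the indices is the counterpart of that result, and we claim no novelty for its order of growth. Lower bounds of $\Omega(\Delta^{1/4})$ for all index policies [10] and $\Omega(\Delta)$ for fixed machine assignments [11] are also known. These results do not cover arbitrary predetermined orders.

The scheduling objective charges each job its own mean processing time. Here a component is charged its testing time only when abnormal, and this can be far less than the time for which it blocks a probe. Our lower bounds depend on that feature. Our open-loop upper bound does not, and its proof also gives a fixed list with ratio $O((1+\Delta)^{1/3})$ for the scheduling problem with positive processing times.

Several tools are borrowed. The independence of a job's length and start time, and summation over prefixes, are used as in [6], [7]. Truncated processing times appear in [12]. Building an order backwards while subtracting weights is the local-ratio method [13], in the form used in [14].

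### D. Organization

Section II gives the model, and Section III reduces both anomaly models to one problem. Sections IV and V treat open-loop orders and index rules. Section VI allows arbitrary tests, and Section VII gives examples. The theorems are proved in the Appendix.

## II. System Model and Problem Formulation

Let $\mathcal H_1$ be the set of abnormal components, with $0<\pi_k<1$ and $c_k>0$. Under the *independent model* the states are independent. Under the *exclusive model*, $|\mathcal H_1|=1$ and $\sum_k\pi_k=1$. Given the states, different components produce independent data. A hypothesis may be composite, in which case its parameter has a prior, as in [1, Sec. V].

Each component has a prescribed sequential test, such as the Sequential Probability Ratio Test (SPRT) [15]. The test uses only that component's observations and meets false-alarm and miss constraints $\alpha_k,\beta_k$. Its sample size $N_k\ge1$ has a finite second moment.

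There are $M\ge2$ probes, and each test runs on one probe without interruption. If $S_k$ time units elapse before test $k$ starts, the cost is
$$J=\mathbf E\sum_{k\in\mathcal H_1}c_k(S_k+N_k).$$

We distinguish three nested classes of selection rules.

1. A *closed-loop rule* starts tests on the basis of all past observations. It may randomize and leave probes idle. The infimum of its cost is $J^*$.
2. An *open-loop order* is a permutation fixed in advance. Whenever a probe is free, it takes the next component. We call the result a *list schedule*.
3. An *index rule* orders the components by a decreasing real index, with ties broken by label. The index is any function of $K$, $M$ and the component's own cost, prior, distributions and test.

Let $p_k$, the *length* of component $k$, have the law of $N_k$ under the independent model, and the law of $N_k$ given $H_0$ under the exclusive model. Put
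$$w_k=\pi_kc_k,\qquad b_k=\mathbf E(N_k|H_1).$$
Both indices of [1] then equal $w_k/\mathbf Ep_k$.

**Definition 1.** An instance has *asymmetry at most* $r$ if
$$\mathbf Ep_k^2\le r\,b_k\,\mathbf Ep_k\quad\text{for all }k.\tag{1}$$

If test $k$ takes exactly $a_k$ samples under $H_0$ and $b_k$ under $H_1$, then (1) holds with $r=\max_k\max\{1,a_k/b_k\}$. This is the limiting behavior of the SPRT, for which $a_k\sim\log(1/\beta_k)/D_k(0\|1)$ and $b_k\sim\log(1/\alpha_k)/D_k(1\|0)$, where $D_k$ denotes KL divergence.

## III. Reduction to Weighted Start Times

Let $p_1,\dots,p_K$ be independent. A *schedule* consists of random start times $S_k\ge0$ and probe assignments such that

- the intervals $[S_k,S_k+p_k)$ on each probe are disjoint, and
- $S_k$ is independent of $p_k$ for each $k$.

**Lemma 1.** *Under either model, every closed-loop rule of finite cost induces a schedule with*
$$J=\sum_kw_k(\mathbf ES_k+b_k).\tag{2}$$
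*An open-loop order induces its list schedule.*

*Proof.* The rule reads no data from component $k$ before starting it. Hence $S_k$ is a function of the other components' data and the randomization. Under the independent model, $S_k$ is therefore independent of the state and data of $k$, which gives the claim.

Under the exclusive model, run the rule on a system in which every component is normal. This produces a schedule for the lengths $p_k$. In it, $S_k$ has the same law as in the true system given $\mathcal H_1=\{k\}$, so (2) follows. ∎

## IV. Open-Loop Orders

### A. A Lower Bound for Every Order

**Theorem 1.** *Let $M\ge2$ and $r>1$. Under either model, there is an instance of asymmetry at most $r$, with $M+2$ Gaussian components tested by SPRTs, on which every open-loop order satisfies*
$$J\ge\tfrac15(r/M)^{1/3}J^*.$$
*Under the independent model all hypotheses are simple. Under the exclusive model one component has a composite normal hypothesis.*

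*Proof.* See Appendix B. ∎

The instance contains a costly test that usually ends almost at once but occasionally runs long. Under the independent model, this is a component that is very likely abnormal. If the test ends early, the last costly component should start immediately. Otherwise that component would block the only available probe, and a cheap, short test should precede it. No fixed order handles both cases.

### B. The Truncated Order

Fix $r>6$ and let $\varepsilon=(6/r)^{1/3}$. Write $x\wedge y=\min(x,y)$. For a set $\mathcal A$ of more than $M$ components, define the random quantities
$$F(T)=\sum_{k\in\mathcal A}(p_k\wedge T)-MT,\qquad t=\max\{T\ge0:F(T)\ge0\}.\tag{3}$$
The level $t$ bounds the time for which $\mathcal A$ can keep all probes busy. Choose a quantile $\theta>0$ with
$$\Pr(t>\theta)\le\varepsilon\le\Pr(t\ge\theta),\tag{4}$$
and set
$$v_k(\mathcal A)=\mathbf E(p_k\wedge\theta)+\varepsilon\,\mathbf Ep_k,\qquad k\in\mathcal A.\tag{5}$$
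If $|\mathcal A|\le M$, set $v_k(\mathcal A)=\mathbf Ep_k$.

The *truncated order* is built from the last position to the first. Start with residual weights $u_k=w_k$. For $n=K,\dots,1$:

1. Let $\mathcal A_n$ be the set of unplaced components, and let $\lambda_n=\min_{k\in\mathcal A_n}u_k/v_k(\mathcal A_n)$.
2. Put a minimizing component in position $n$.
3. Replace $u_k$ by $u_k-\lambda_nv_k(\mathcal A_n)$ for every $k\in\mathcal A_n$.

**Theorem 2.** *Let $r>6$. Under either model, for all $K$ and $M\ge2$ and every instance of asymmetry at most $r$, the truncated order satisfies*
$$J\le\big((36r)^{1/3}+4\big)J^*.$$

*Proof.* See Appendix C. ∎

The order is computed entirely offline, from at most $K$ quantiles and $O(K^2)$ truncated means.

## V. Index Rules

**Theorem 3.** *Let $M\ge2$ and $r>1$, and consider either model.*

*(a) For every index rule there is an instance of asymmetry at most $r$, with simple Gaussian hypotheses and SPRTs, on which $J\ge\frac12\sqrt r\,J^*$.*

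*(b) On every instance of asymmetry at most $r$, the index $w_k/\mathbf Ep_k$ satisfies $J\le(1+\frac12\sqrt r)J^*$.*

*Proof.* See Appendix D. ∎

The proof of (a) compares the index rule with another open-loop order. This loss is therefore not caused by the lack of feedback.

## VI. Arbitrary Admissible Tests

The formulation in [1] also optimizes the tests. Call a strategy *admissible* if its tests are uninterrupted and meet the error constraints. Its stopping and decision rules may use all past observations. Let $J^{\rm adm}$ be the infimum of the cost over these strategies.

Consider the independent model with simple hypotheses, i.i.d. observations, and finite positive KL divergences. Fix everything except the error constraints. As $L\to\infty$, let
$$\frac{\log(1/\beta_k)}{L\,D_k(0\|1)}\to\bar a_k,\qquad\frac{\log(1/\alpha_k)}{L\,D_k(1\|0)}\to\bar b_k,$$
with limits in $(0,\infty)$. Let $\bar p_k=\bar a_k$ if $k$ is normal, and $\bar p_k=\bar b_k$ otherwise. The SPRTs below have likelihood-ratio boundaries $\beta_k$ and $1/\alpha_k$.

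**Theorem 4.** *In this setting, let $r>1$ and $r\ge\max_k\bar a_k/\bar b_k$.*

*(a) Compute the orders from the lengths $\bar p_k$ and run them with SPRTs. Then $\limsup J/J^{\rm adm}$ is at most $1+\sqrt r/2$ for the $\pi cN$-rule. If $r>6$, it is at most $(36r)^{1/3}+4$ for the truncated order.*

*(b) For each open-loop order, every admissible choice of tests costs at least $1-o(1)$ times as much as the SPRTs.*

*Proof.* See Appendix E. ∎

By (b), changing the tests does not avoid the lower bounds of Theorems 1 and 3 under the independent model.

## VII. Numerical Examples

Both examples have $M=2$. The values are normalized limiting costs, in the sense of Appendix A.

First, let clearing a component take three times as long as confirming it. Take two components of weight and length 1, and a third of length 3 and weight just below 3. The index puts the third component last and costs $20/3$. Putting it first costs $14/3$. The index thus costs about 43% more at this modest asymmetry.

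Second, take the four components of Appendix B with $x=10$, so that $r'=2000$. The closed-loop rule given there costs $4.451$, while every open-loop order costs more than $11$.

## VIII. Conclusion

With any fixed number $M\ge2$ of probes, the best index rule loses $\sqrt r/2+O(1)$ in the worst case, and the best open-loop order loses $\Theta(r^{1/3})$.

We have not optimized the constant in Theorem 2. Its guarantee beats that of Theorem 3(b) only for $r$ of about $10^5$ or more. The open-loop bounds differ by a factor of order $M^{1/3}$, and the dependence on a growing $M$ remains open. Under the exclusive model our results concern prescribed tests only. There, data from one component can shorten the test of another, and we make no claim about strategies that exploit this.

## IX. Appendix

### A. Preliminaries

We use four elementary facts.

**(P1)** List start times are nondecreasing in the lengths. Replacing $p$ by $p'$ changes each by at most $\sum_k|p_k-p'_k|$. Indeed, each step adds a length to the smallest probe load and re-sorts the loads, and sorting is monotone and nonexpansive in the maximum norm.

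**(P2)** In a list schedule, every start time is at most the final load of every probe.

**(P3)** In a list schedule, a component preceded by $M$ components of length at least $T$ starts no earlier than $T$. Otherwise all $M$ would still be running when it starts.

**(P4)** For a finite multiset $X$, let $e(X)=\sum_{i<j}x_ix_j$. If $X$ consists of the lengths on one probe, then $\sum p_kS_k\ge e(X)$ on that probe, with equality in a list schedule. If all entries lie in $[0,1]$, then
$$e(X)\ge\sum_ix_i-1.\tag{6}$$
The difference of the two sides is affine in each entry, so it suffices to check entries in $\{0,1\}$. There (6) reads $\binom n2\ge n-1$.

*Gaussian realization.* Fix $1\le r'<r$. An *ideal component* $(w,a)$ has weight $w$, deterministic length $a$, and $b=a/r'$.

To realize it, take unit-variance Gaussian observations with mean $0$ under $H_0$ and mean $\mu=\sqrt{2/a}$ under $H_1$. Set $c=w/\pi$, and use the SPRT with log-boundaries $-L$ and $L/r'$. It meets the constraints $\beta=e^{-L}$ and $\alpha=e^{-L/r'}$.

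The log-likelihood ratio has drift $-1/a$ under $H_0$ and $1/a$ under $H_1$. By the strong law, $N/L\to a$ under $H_0$ and $N/L\to a/r'$ under $H_1$. The convergence also holds in mean square, because the Gaussian tail bound gives $\Pr(N>n)\le e^{-\gamma n}$ for $n\ge CL$, with $\gamma,C>0$ independent of $L$.

Thus $p/L\to a$ under the exclusive model. Under the independent model the same holds outside an event of probability $\pi$, which we may make arbitrarily small.

We also need an *uncertain component*, whose limiting length is $a$ with probability $1/x$ and $a/r'$ otherwise, again with $b=a/r'$.

- Under the independent model, use the component above with $\pi=1-1/x$.
- Under the exclusive model, let the normal mean be $0$ with probability $1/x$ and $-(r'-1)\mu/2$ otherwise, and keep the same SPRT. In the second case the drift is $-r'/a$, so $N/L\to a/r'$. Lowering the mean can only reduce the false-alarm probability.

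All limiting lengths are at most $a=r'b$. Hence (1) holds for large $L$. By (P1) and (2), taking the priors of the ideal components small (under the independent model) and then $L$ large makes $J/L$ arbitrarily close to its ideal value for every order.

### B. Proof of Theorem 1

If $(r/M)^{1/3}\le5$, the claim follows from $J\ge J^*$. Otherwise choose $5<x<(r/M)^{1/3}$ and put $r'=Mx^3$.

Take two *light* components $(w,a)=(1,1)$ and $M$ *heavy* components $(w,a)=(x,x^2)$. One heavy component, $Z$, is uncertain. Its length is $x^2$ with probability $1/x$, and $1/(Mx)$ otherwise. The other components are ideal.

***Step 1: Every order costs at least $x$.***

Suppose the last component is heavy. At least $M$ of its $M+1$ predecessors differ from $Z$ and so have length at least 1. By (P3), it contributes at least $x$ to (2).

Suppose the last component is light. With probability $1/x$, all $M$ heavy components have length $x^2$. By (P3), its expected start time is at least $x$.

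***Step 2: A closed-loop rule costs less than $4.6$.***

At time 0, start $Z$, another $M-2$ heavy components, and one light component. If $Z$ finishes first, continue with the remaining heavy component and then the remaining light one. Otherwise take these two in the opposite order.

When $Z$ is short, the remaining heavy and light components start at times $1/(Mx)$ and $1$. When $Z$ is long, they start at times $2$ and $1$. Also $\sum_kw_kb_k=1+2/r'$. The cost is therefore
$$\Big(1-\frac1x\Big)\Big(\frac1M+1\Big)+\frac{2x+1}{x}+1+\frac2{r'}\le4.5+\frac2{r'}<4.6.$$

***Step 3: Passing to Gaussian components.***

The rule of Step 2 follows one of two orders, and no tie for first completion occurs in the ideal instance. Its choice therefore converges to the ideal choice as $L\to\infty$. Under the independent model we must except the event that a component other than $Z$ is abnormal, whose probability is arbitrarily small.

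All start times are at most $\sum_kp_k$, which is uniformly integrable after division by $L$. So the normalized cost of this rule also approaches its ideal value. Since $4.6<5$, taking $x$ close to $(r/M)^{1/3}$ proves the theorem. ∎

### C. Proof of Theorem 2

Let $(S_k^*)$ be any schedule with finite means. In Steps 1–3, fix a set $\mathcal A$ with $|\mathcal A|>M$, and let $(S_k)$ be the list schedule of an *arbitrary* fixed order of $\mathcal A$. Sums run over $\mathcal A$.

In each realization, call the $M$ longest components *top*, breaking ties by label. Let $R$ be the total length of the others. Both $R$ and the level $t$ in (3) are nondecreasing in each $p_k$.

***Step 1: In every realization,***
$$S_k\le t\ \text{ for all }k,\qquad\sum_{k\text{ top}}S_k\le R.\tag{7}$$

When $k$ starts, each probe has load at least $S_k$. Each probe therefore contributes at least $S_k$ to $\sum_j(p_j\wedge S_k)$. Hence $F(S_k)\ge0$, and $S_k\le t$.

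The first top component on a probe starts no later than the total non-top length on that probe. The remaining top components are equal in number to the probes with no top component. Match them to these probes. By (P2), each starts no later than the load of its matched probe, which is entirely non-top. Summing proves (7).

***Step 2: In every realization, for every $\vartheta\in(0,\infty]$,***
$$\sum_k(p_k\wedge\vartheta)S_k^*\ge\tfrac14R\,(t\wedge\vartheta).\tag{8}$$

For $T>0$, apply (6) on each probe to the numbers $(p_k\wedge T)/T$. Summing over probes gives $\sum_k(p_k\wedge T)S_k^*\ge TF(T)$. Since $p\wedge\vartheta\ge\min(1,\vartheta/T)(p\wedge T)$,
$$\sum_k(p_k\wedge\vartheta)S_k^*\ge(T\wedge\vartheta)F(T).$$

Let $T_0$ be the smallest top length, so that $F(T_0)=R$. Take $T=\max\{T_0,(t\wedge\vartheta)/2\}$. If $T=T_0$, then $F(T)=R$. Otherwise $T_0<T\le t/2$, and concavity of $F$ with $F(t)\ge0$ gives
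$$F(T)\ge R\,\frac{t-T}{t-T_0}\ge\frac R2.$$
In both cases $T\wedge\vartheta\ge(t\wedge\vartheta)/2$, which proves (8).

***Step 3: For the weights $v_k=v_k(\mathcal A)$,***
$$\sum_kv_k(\mathbf ES_k+b_k)\le\Big(\frac6\varepsilon+4\Big)\sum_kv_k(\mathbf ES_k^*+b_k).\tag{9}$$

Put
$$U=\sum_k\mathbf Ep_k\,\mathbf ES_k^*,\qquad U_\theta=\sum_k\mathbf E(p_k\wedge\theta)\,\mathbf ES_k^*.$$
Since $S_k^*$ is independent of $p_k$, taking expectations in (8) gives
$$\mathbf E[Rt]\le4U,\qquad\mathbf E[R(t\wedge\theta)]\le4U_\theta.\tag{10}$$
Since $S_k$ is also independent of $p_k$,
$$\sum_kv_k\mathbf ES_k=\mathbf E\sum_k\big((p_k\wedge\theta)+\varepsilon p_k\big)S_k.$$
We split the right side into three parts.

*(i) Non-top components.* By (7) and (10), they contribute at most $(1+\varepsilon)\mathbf E[Rt]\le4(1+\varepsilon)U$.

*(ii) The terms $(p_k\wedge\theta)S_k$ of top components.* By (7), they contribute at most $\theta\,\mathbf ER$. Harris's inequality [16], [17] states that square-integrable nondecreasing functions of independent real random variables have nonnegative covariance. With (4), it gives
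$$\mathbf E[R(t\wedge\theta)]\ge\theta\,\mathbf E[R\mathbf 1_{\{t\ge\theta\}}]\ge\varepsilon\theta\,\mathbf ER.$$
This part is therefore at most $4U_\theta/\varepsilon$.

*(iii) The terms $\varepsilon p_kS_k$ of top components.* The arithmetic–geometric mean inequality gives
$$\varepsilon p_kS_k\le\Big(\frac{S_k^2}{2\varepsilon}+\frac{\varepsilon^3p_k^2}2\Big)\mathbf 1_{\{S_k\le\theta\}}+\Big(\frac{S_k^2}2+\frac{\varepsilon^2p_k^2}2\Big)\mathbf 1_{\{S_k>\theta\}}.$$
By (7),
$$\sum_{k\text{ top}}S_k^2\mathbf 1_{\{S_k\le\theta\}}\le R(t\wedge\theta),\qquad\sum_{k\text{ top}}S_k^2\le Rt.$$
Extend the sums involving $p_k^2$ to all of $\mathcal A$. Independence, (7) and (4) give
$$\mathbf E[p_k^2\mathbf 1_{\{S_k>\theta\}}]=\mathbf Ep_k^2\,\Pr(S_k>\theta)\le\varepsilon\,\mathbf Ep_k^2.$$
By (10), this part is at most $2U_\theta/\varepsilon+2U+\varepsilon^3\sum_k\mathbf Ep_k^2$.

Now $U_\theta+\varepsilon U=\sum_kv_k\mathbf ES_k^*$, and (1) gives $\varepsilon\mathbf Ep_k^2\le rv_kb_k$. Adding the three parts,
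$$\sum_kv_k\mathbf ES_k\le\frac6\varepsilon U_\theta+(6+4\varepsilon)U+\varepsilon^3\sum_k\mathbf Ep_k^2\le\Big(\frac6\varepsilon+4\Big)\sum_kv_k\mathbf ES_k^*+\varepsilon^2r\sum_kv_kb_k.$$
Since $\varepsilon^2r=6/\varepsilon$, this proves (9). If $|\mathcal A|\le M$, then (9) holds because all list start times are zero.

***Step 4: Summing over prefixes.***

The residual weights stay nonnegative, and a component's residual weight becomes zero when it is placed. Hence $\lambda_n\ge0$ and
$$w_k=\sum_{n:\,k\in\mathcal A_n}\lambda_nv_k(\mathcal A_n).$$
The set $\mathcal A_n$ occupies the first $n$ positions, so its start times are those of its own list schedule. Multiply (9) for $\mathcal A_n$ by $\lambda_n$ and sum over $n$. Since $6/\varepsilon=(36r)^{1/3}$, Lemma 1 completes the proof. ∎

### D. Proof of Theorem 3

***Step 1: A finite family of ideal instances for part (a).***

The claim is trivial for $r\le4$, so let $4<r'<r$. Put $q=1+\sqrt{r'}$ and take $\sigma\in(1/q,1)$. For $0\le i\le n$, let *type $i$* be the ideal component with $a_i=q^i$ and $w_i=(\sigma q)^i$.

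For $i<n$, instance $\mathcal I_i$ has $M$ components of type $i$ and $m=\lfloor M/2\rfloor$ of type $i+1$. In units of $w_ia_i$, testing type $i$ first costs $m\sigma q+(M+m\sigma q^2)/r'$. The reverse order costs $m+(M+m\sigma q^2)/r'$. Since $M\le3m$, their ratio is at least
$$1+\frac{\sigma q-1}{1+(3+q^2)/r'}.$$
As $\sigma\to1$ and $r'\to r$, this tends to
$$1+\frac{\sqrt r/2}{1+r^{-1/2}+2/r}\ge\frac{\sqrt r}2+\frac12-\frac1{\sqrt r}>\frac{\sqrt r}2.$$
Fix $\sigma$ and $r'$ so that the ratio exceeds $\sqrt r/2$.

Instance $\mathcal I_n$ has $M$ components of type $n$ and $Mh$ of type 0, where $h=\lceil\sigma^{n/2}a_n\rceil\le2\sigma^{n/2}a_n$. Testing type $n$ first costs at least $Mha_n$. The reverse order costs at most $Mh^2+M\sigma^na_n(h+a_n)$. The second cost divided by the first is at most
$$\frac h{a_n}+\sigma^n+\frac{\sigma^na_n}h\le4\sigma^{n/2}.$$
Fix $n$ so that this is less than $2/\sqrt r$.

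***Step 2: Every index fails on one of these instances.***

Pad all $n+1$ instances to a common size $K$ with dummy components $(w,a)=(\eta,\eta)$. Give every component prior $1/K$, which is valid under both models, and use the Gaussian realization.

Choose $K$ large, then $\eta$ small, then $L$ large. Components of length zero do not affect a list schedule. By (P1), the strict comparisons of Step 1 therefore persist in all the instances, wherever the dummies are placed.

A component of type $i$ now has the same parameters in every instance, and hence the same index $I_i$. If $I_i\ge I_{i+1}$ for some $i<n$, label $\mathcal I_i$ so that ties favor type $i$. The rule then tests type $i$ before type $i+1$. Otherwise $I_n>I_0$, and on $\mathcal I_n$ it tests type $n$ before type 0. In both cases it loses a factor of at least $\sqrt r/2$. This proves (a).

***Step 3: A pathwise inequality for part (b).***

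We claim that for any set of components, any list schedule $S$, any schedule $S^*$, and any $\lambda\ge1$,
$$\sum_kp_kS_k\le\Big(\lambda+\frac12\Big)\sum_kp_kS_k^*+\frac1{4\lambda}\sum_kp_k^2.\tag{11}$$

If the list schedule leaves a probe unused, the left side is zero. Otherwise rescale time so that its smallest final load is 1. For a multiset $X$, write $\bar x=x\wedge1$ and $V=\sum\bar x$, and define
$$\Phi(X)=\lambda(V-1)+\tfrac12\Big(V-\sum\bar x^2\Big)+\sum(x-\lambda)^+.$$
The sum of $\Phi$ over the $M$ probes does not depend on the assignment.

Consider a probe of the list schedule. Let $y$ be its last length and $s$ the sum of its other lengths. By (P2), $s\le1\le s+y$.

- If $y\le1$, then $V\in[1,2]$ and $\Phi(X)-e(X)=(V-1)(\lambda-V/2)\ge0$.
- If $y>1$, then $\Phi(X)-e(X)=\frac12s(1-s)+(y-\lambda)^+-s(y-\lambda)\ge0$.

Thus $e(X)\le\Phi(X)$ on these probes.

For an arbitrary $X$, let $\bar X$ be the multiset of truncated entries. Then
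$$\tfrac12\Big(V-\sum\bar x^2\Big)=e(\bar X)-\tfrac12V(V-1)\le e(\bar X)-\tfrac12(V-1).$$
Moreover $V-1\le e(\bar X)\le e(X)$ by (6), and $(x-\lambda)^+\le x^2/(4\lambda)$. Hence
$$\Phi(X)\le\Big(\lambda+\frac12\Big)e(X)+\frac1{4\lambda}\sum x^2.$$
Apply this to the probes of $S^*$, sum, and use (P4) to obtain (11).

***Step 4: Summing over prefixes.***

Label the components so that $\rho_k=w_k/\mathbf Ep_k$ is nonincreasing, and put $\rho_{K+1}=0$. Apply (11) to the first $n$ components with $\lambda=(1+\sqrt r)/2$. Take expectations, and use independence, (1) and $r/(4\lambda)\le\sqrt r/2$. This gives
$$\sum_{k\le n}\mathbf Ep_k\,(\mathbf ES_k+b_k)\le\Big(1+\frac{\sqrt r}2\Big)\sum_{k\le n}\mathbf Ep_k\,(\mathbf ES_k^*+b_k).$$
Multiplying by $\rho_n-\rho_{n+1}\ge0$ and summing over $n$ proves (b). ∎

### E. Proof of Theorem 4

For the SPRT, the strong law and the elementary renewal theorem for first passage times give $N_k/L\to\bar p_k$ in mean. By (P1), the normalized cost of each order converges to the value of (2) for the lengths $\bar p_k$ and constants $\bar b_k$. These satisfy (1), because $\bar p_k\le r\bar b_k$.

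***Step 1: No admissible test is asymptotically shorter.***

Fix $k$ and $\eta\in(0,1)$. Let $\Lambda_n$ be the log-likelihood ratio of the first $n$ observations of component $k$. The event that $k$ is declared abnormal within $n$ samples is determined by these observations, the other components' data, and the randomization. The last two have the same law under both states of $k$. A change of measure gives, for every $z$,
$$\Pr(N_k\le n\mid H_1)\le\beta_k+e^z\alpha_k+\Pr(\Lambda_n>z\mid H_1).$$

Take $n=\lfloor(1-\eta)\bar b_kL\rfloor$ and $z=(1-\eta/2)\log(1/\alpha_k)$. The right side tends to zero by the law of large numbers. The same argument applies under $H_0$. Hence, uniformly over admissible strategies,
$$\Pr\big(N_k\le(1-\eta)\bar p_kL\big)\to0.\tag{12}$$
Together with the monotonicity in (P1), this proves (b).

***Step 2: Admissible strategies converge to schedules.***

For any admissible strategy, $S_k$ is independent of the state of $k$, as in Lemma 1. Thus $J=\sum_kw_k(\mathbf ES_k+\mathbf E(N_k|H_1))$.

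Take strategies along which $J/L$ tends to $\liminf J^{\rm adm}/L$, which is finite. The variables $S_k/L$ have bounded means. Along a subsequence, they therefore converge in law jointly with the states and the probe assignments. Call the limiting start times $\bar S_k$.

Each $\bar S_k$ is independent of the state of $k$, and hence of $\bar p_k$. Since (12) holds for every $\eta$, the intervals $[\bar S_k,\bar S_k+\bar p_k)$ on each probe are almost surely disjoint. So $(\bar S_k)$ is a schedule for the lengths $\bar p_k$. Fatou's lemma and (12) give
$$\liminf J^{\rm adm}/L\ge\sum_kw_k(\mathbf E\bar S_k+\bar b_k).$$

The proofs of Theorems 2 and 3(b) apply to any independent positive lengths satisfying (1), and to any comparison schedule. Applying them to $\bar p_k$, $\bar b_k$ and $\bar S_k$ proves (a). ∎
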